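# Small coefficients and large bounds in the bounded set-up knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bounded Knapsack Problem is easy when its weights are small, even if its bounds and capacity are huge. This paper asks how much of this survives in the Bounded Set-up Knapsack Problem (BSKP). Let $W$ be the largest weight of one copy together with its set-up weight, let $V$ be the largest value of one copy, and let $c$ be the capacity. A randomized algorithm solves BSKP with $n$ item types and arbitrary non-negative set-up values in $\tilde O(n^2WV)$ expected time, where $\tilde O$ hides powers of $\log(2ncV)$. Some optimal solution differs from a Greedy solution in only $O(WV\log^3(2cV))$ set-up decisions, and there are instances that need $\Omega(WV)$. If all weights and values, including those of the set-ups, are at most $\Delta$, the expected time becomes $\tilde O(n+\Delta^{14})$. Conversely, 0-1 knapsack instances with weights up to $\Delta^2$ reduce to BSKP instances with coefficients $O(\Delta)$.

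*Keywords:* Knapsack problems; Set-ups; Dynamic programming; Proximity

## 1. Introduction

An instance of the Bounded Knapsack Problem (BKP) consists of a capacity $c$ and $n$ item types, where type $i$ offers $b_i$ copies of weight $w_i$ and value $v_i$. The goal is a most valuable selection of copies that fits. When all bounds equal one, this is the 0-1 Knapsack Problem (KP). In the Bounded Set-up Knapsack Problem (BSKP) of McLay and Jacobson [8], using type $i$ at all also contributes a set-up weight $s_i$ and a set-up value $u_i$.

McLay and Jacobson give $O(nc)$ time algorithms, so set-ups cost nothing when time is measured by the capacity. For BKP, however, polynomial dependence on the capacity has since been removed. Some optimal solution is within $O(w_{\max})$ copies of the Greedy solution [5], and the running time has fallen from $O(n^3w_{\max}^2)$ [13] to $O(n+w_{\max}^3)$ [11] and $\tilde O(n+w_{\max}^2)$ [1]. For polynomially bounded data, the exponent is now $1.834+\varepsilon$ [3,15]. This paper asks what set-ups cost when time is measured by the coefficients.

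The proximity property behind these algorithms fails for BSKP. Take two types with $w_i=v_i=1$ and $u_i=0$. Let $(s_1,b_1)=(1,N)$, $(s_2,b_2)=(2,N+3)$ and $c=N+5$, where $N>3$. The Greedy solution is $(N,2)$, and the only optimal solution is $(0,N+3)$.

Three results show that the role of $w_{\max}$ passes to the product of $W=\max_i(s_i+w_i)$ and $V=\max\{1,v_1,\dots,v_n\}$.

- BSKP is solvable in $\tilde O(n^2WV)$ expected time by a randomized algorithm, and in $\tilde O(n^3WV)$ time deterministically (Theorem 1).
- Although arbitrarily many copies may have to change, only $\tilde O(WV)$ Greedy set-up decisions do (Theorem 2). This is tight up to logarithmic factors when $W=\Theta(V)$. It gives a randomized $\tilde O(n+\Delta^{14})$ algorithm when all four kinds of coefficients are at most $\Delta$.
- KP with weights up to $WV$ reduces to BSKP with parameters $O(W)$ and $O(V)$ (Theorem 3). A power of $WV$ below one in Theorem 1 would therefore give a KP algorithm with sublinear dependence on the largest weight.

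Among related problems, Süral et al. [12] study the case without set-up values, including special cases and branch and bound. Pferschy and Scatamacchia [10] treat set-ups shared by families of items. BSKP is also a Multiple-Choice Knapsack Problem. With $m$ alternatives and weight range $\omega$, that problem takes $O(m+\omega^4)$ time [9], or $\tilde O(m+\omega^3)$ with randomization [14]. Here $m=\sum_i(b_i+1)$ and $\omega=\max_i(s_i+b_iw_i)$. These times, like $O(nc)$, can be exponential in the input length even when all coefficients are constant. No published bound for BSKP appears to avoid this.

Several tools are borrowed. Reward and penalty types come from [8], restricting variables by reduced costs from [4], and computing modulo one column from Gomory [6]. Keeping two extreme entries per interval is due to Kellerer et al. [7]. Ordering changes so that partial sums stay small is the Steinitz argument of [5]. Passing to a subfamily whose lattice survives deletions appears in [15], and in one dimension in [2].

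Section 2 formulates the problem and analyzes the Greedy solution. Section 3 gives the dynamic programming algorithm. Section 4 proves the proximity theorem. Section 5 gives the reduction from KP, and Section 6 lists open questions.

## 2. Problem formulation

All data are integers, with $w_i,b_i,c\ge1$ and $s_i,u_i,v_i\ge0$. Weights and values are written as pairs $(a,p)\in\mathbb Z^2$. Put
$$g_i=(w_i,v_i),\qquad P_i(0)=(0,0),\qquad P_i(x)=(s_i,u_i)+xg_i\quad(x\ge1).$$
BSKP asks for levels $x_i\in\{0,\dots,b_i\}$ such that $\sum_iP_i(x_i)$ has weight at most $c$ and maximum value. Type $i$ is *open* if $x_i\ge1$ and *closed* otherwise.

After truncating bounds and discarding trivial cases, $s_i+b_iw_i\le c$ for all $i$, and $\sum_i(s_i+b_iw_i)>c$. Write $D=WV$. Time counts arithmetic operations on numbers of polynomial length, and $\tilde O$ hides powers of $\log(2ncV)$.

Call type $i$ a *penalty* type if $u_iw_i<v_is_i$, and a *reward* type otherwise. (Borderline cases are assigned differently in [8].) The efficiency, or value-to-weight ratio, of $P_i(x)$ increases with $x$ for a penalty type and is nonincreasing for a reward type. A penalty type forms a single *opening piece* $P_i(b_i)$. A reward type forms an opening piece $P_i(1)$ and $b_i-1$ *extra pieces* $g_i$.

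Sort the pieces by nonincreasing efficiency. Break ties in favor of opening pieces, then larger bounds, then smaller indices. Pack pieces until one does not fit, and let $\lambda$ be the efficiency of that piece. If it belongs to a penalty type, call this type $k$ and pack as many of its copies as fit. The result is the *Greedy solution* $x^\circ$. It takes $O(n\log n)$ time when the extra pieces of each type are handled together. If $\lambda=0$, then $x^\circ$ is optimal, so assume $\lambda>0$.

Define
$$f(a,p)=\lambda a-p,\qquad \delta_i=v_i-\lambda w_i=-f(g_i),\qquad G=\lambda W.$$
The *loss* of level $x$ is
$$\ell_i(x)=f(P_i(x))-\min_{0\le y\le b_i}f(P_i(y))\ \ge 0.$$
On $x\ge1$ it is affine with slope $-\delta_i$. If $k$ exists, then $\delta_k>0$, since its piece is less efficient than $g_k$.

**Lemma 1.** *For $i\ne k$, $\ell_i(x_i^\circ)=0$. If $x$ is $x^\circ$ or any optimal solution, and leaves capacity $\sigma$ unused, then $\sum_i\ell_i(x_i)+\lambda\sigma\le G$.*

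**Proof.** Packed pieces have $f\le0$, and the others have $f\ge0$. For a penalty type, increasing efficiency implies that $f(P_i(\cdot))$ attains its minimum at $0$ or $b_i$. This proves the first claim.

If $k$ exists and is open, then $\ell_k(x_k^\circ)\le\lambda s_k$ and $\sigma<w_k$. Otherwise all losses of $x^\circ$ vanish and $\sigma<W$. So $x^\circ$ satisfies the inequality. The value of any solution is a constant minus $\sum_i\ell_i(x_i)+\lambda\sigma$, so optimal solutions satisfy it too. □

Let $l_i$ and $h_i$ be the smallest and largest levels with loss at most $G$. By Lemma 1, $x^\circ$ and all optimal solutions lie between these levels. Put $d_i=h_i-l_i$ and $\rho_i=w_id_i$. Type $i$ is *long* if $\rho_i\ge4W$.

**Lemma 2.** *Every type has $|\delta_i|d_i\le2G$. Every long type has $w_iG\le2D$ and $|\delta_i|\rho_i\le4D$.*

**Proof.** The first claim is immediate if $l_i\ge1$ or $h_i=0$, so let $l_i=0<h_i$. If $\delta_i\ge0$, then
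$$\delta_ih_i=\lambda s_i-u_i+\ell_i(0)-\ell_i(h_i)\le2G.$$
If $\delta_i<0$, then $|\delta_i|(h_i-1)=\ell_i(h_i)-\ell_i(1)\le G$ and $|\delta_i|\le\lambda w_i\le G$.

For a long type it follows that $|\delta_i|\le2\lambda W/d_i\le\lambda w_i/2$. Hence $\lambda w_i\le2v_i$, which gives both remaining claims. □

Both main proofs work modulo the vector $g_j$ of a long type $j$. Define
$$E_j(a,p)=v_ja-w_jp=w_jf(a,p)+\delta_ja. \tag{1}$$
Let $\gamma_j=\gcd(w_j,v_j)\le D$. The values of $E_j$ on $\mathbb Z^2$ are the multiples of $\gamma_j$, and each is taken on exactly $\gamma_j$ cosets of $\mathbb Zg_j$. Therefore
$$\text{at most } y+\gamma_j \text{ cosets have } E_j \text{ in a given interval of length } y. \tag{2}$$

## 3. Dynamic programming algorithm

The algorithm, labeled DP-P, takes a long *pivot* type $j$ and a *budget* $\kappa\ge1$. Write $l_i'=\max\{1,l_i\}$. DP-P opens the pivot at level $l_j'$ and holds $t=h_j-l_j'$ further copies in reserve until the end. Note that $d_j-1\le t\le d_j$.

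A list entry is the total weight and value of a partial solution on the types processed so far, with a pointer for recovering that solution. Its *loss* is the sum of the losses of these types. Its *excess* is its weight minus the weight these types have at the levels $l_i$. Within a list, loss and excess differ from $f$ and weight by constants.

Two entries share a *cell* if they are congruent modulo $g_j$ and have the same value of $\lfloor\text{excess}/\rho_j\rfloor$. To *thin* a list, delete all entries with loss above $5G$ or excess above $\kappa\rho_j$. Then keep only the lightest and the heaviest entry of each cell.

**Algorithm 1.** DP-P$(j,\kappa)$

1. Set $L=\{P_j(l_j')\}$.
2. For each type $i\ne j$ with $h_i\ge1$:
   - Set $L'=L+P_i(l_i')$.
   - Split $h_i-l_i'$ into $O(\log 2c)$ parts whose subset sums are $0,1,\dots,h_i-l_i'$.
   - For each part $q$, replace $L'$ by $L'\cup(L'+qg_i)$ and thin it.
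   - Replace $L$ by $L\cup L'$ if $l_i=0$, and by $L'$ otherwise. Thin $L$.
3. Add to each feasible entry as many reserved copies as fit, and return the best result.

By (1) and Lemma 2, among retained entries with the same value of $\lfloor\text{excess}/\rho_j\rfloor$, the function $E_j$ varies by at most $5w_jG+|\delta_j|\rho_j\le14D$. By (2), a thinned list has $O(\kappa D)$ entries. Cells can be found by sorting, since the coset of $(a,p)$ is identified by $(a\bmod w_j,\ p-v_j\lfloor a/w_j\rfloor)$. Thus DP-P takes $\tilde O(n\kappa D)$ time.

**Theorem 1.** *BSKP can be solved deterministically in $\tilde O(n^3WV)$ time. A randomized algorithm with expected time $\tilde O(n^2WV)$ always returns a feasible solution, which is optimal with probability at least $1-1/(2n)$.*

**Proof.** Fix an optimal solution $x^*$, and let $Y$ be its excess. The first step is to show that DP-P finds an optimum whenever $j$ is open in $x^*$ and $Y\le\kappa\rho_j$.

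Follow the choices in Step 2 that build $x^*$. Let $Q$ be the current total of these choices, with the pivot at level $x_j^*$. The excess of $Q$ is at most $Y$. Its loss is at most $3G$, because $\ell_i(l_i')\le2G$, and so a type at an intermediate level has loss at most $2G$.

The invariant is that the list contains $Q-\tau g_j$ for some integer $0\le\tau\le t$. This holds after Step 1 and is preserved by additions. Such an entry has excess at most $Y$ and loss at most $3G+|\delta_j|d_j\le5G$, so it passes both deletion tests.

Suppose the extreme entries of its cell lie $\mu_1$ copies of $g_j$ below it and $\mu_2$ copies above it. Then $\mu_1+\mu_2\le d_j-1\le t$. If $\mu_2\le\tau$, the heaviest entry satisfies the invariant. Otherwise $\tau+\mu_1\le t$, and the lightest one does. Step 3 therefore attains the optimal value.

It remains to choose pivots and budgets. Let $J$ be the set of long types open in $x^*$, and let $\rho=\sum_{j\in J}\rho_j$. A closed type contributes nothing to $Y$, and an open type contributes at most $\rho_i+W$. Hence $Y\le5nW+5\rho/4$.

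If $\rho\le4nW$, then $Y\le10nW$. In this case it suffices to run Step 2 on all types from $L=\{(0,0)\}$, replacing thinning by keeping the best value for each excess up to $10nW$. This takes $\tilde O(n^2W)$ time and is always done.

Otherwise $Y\le5\rho/2$. For each long type $j$, draw $\xi_j$ independently and uniformly from $\{1,\dots,2n\}$, and run DP-P$(j,5n/\xi_j)$. The expected budget is $O(\log 2n)$, so all runs together take $\tilde O(n^2D)$ expected time.

The run for $j\in J$ succeeds if $\xi_j\le2n\rho_j/\rho$, which has probability at least $\rho_j/\rho-1/(2n)$. These probabilities sum to at least $1/2$, so all runs fail with probability at most $e^{-1/2}$. Repeat $O(\log 2n)$ times and return the best solution found, including $x^\circ$.

For the deterministic bound, take every $\xi_j=1$. The run for the type $j\in J$ with largest $\rho_j$ then succeeds. □

## 4. Proximity of the set-up decisions

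Let $x^*$ be an optimal solution minimizing $\|x^*-x^\circ\|_1$. The *change* of type $i$ is $P_i(x_i^*)-P_i(x_i^\circ)$. The *sign* and *size* of a vector are the sign and absolute value of its weight.

Each nonzero change of a type $i\ne k$ gives one or more *moves* of the same sign, according to the first rule that applies.

- **(a)** If its size is below $5W$, or if $\delta_i>0$ and the type is opened or closed, the whole change is one move.
- **(b)** If $x_i^*\ge1$, it gives $|x_i^*-\max\{1,x_i^\circ\}|$ moves $\pm g_i$. These account for at least $4/5$ of its size.
- **(c)** Otherwise it gives the single move $-P_i(1)$, and the change is called *truncated*. Here $x_i^*=0$, $x_i^\circ>1$ and $\delta_i\le0$, so $\ell_i(x_i^\circ)=0$ forces $\delta_i=0$.

In each case the moves have $f\ge0$, and their $f$-values sum to at most $\ell_i(x_i^*)$. So $f$ sums to at most $G$ over all moves. Any nonempty set of moves can be *undone*. This subtracts its sum from the total of $x^*$ and brings the levels strictly closer to $x^\circ$.

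Suppose type $j$ has a move of size $\sigma\ge5W$, or $j=k$ has a change of this size. Then $w_j|x_j^*-x_j^\circ|\ge\sigma-W$, so $j$ is long. With Lemma 2,
$$\delta_j>0,\qquad w_j|x_j^*-x_j^\circ|\ge4\sigma/5,\qquad \delta_j\sigma\le5D,\qquad w_jG\le2D. \tag{3}$$

A vector has *scale* $r$, where $r$ is a power of two, if its size lies in $[r,2r)$. Put $H=\lceil\log_2(2cV)\rceil$ and $M=1200DH$.

**Lemma 3.** *Let $S$ be a set of at least $M$ moves with one sign and scale $r$. Let $B$ be a set of moves, or the change of $k$ alone, with the opposite sign and scale $R\ge r$. Then the total size of $B$ is less than $Mr$.*

**Proof.** Suppose not. In each of three cases, an optimal solution closer to $x^\circ$ is constructed.

The first two cases use the following sequence. Set aside one member of $B$, and let $j$ be its type. Take another member of $B$ whenever one remains and the running weight has the sign of $S$. Otherwise take a member of $S$. Stop after $M/2$ members of $S$.

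The running weight stays in $[-2R,2R]$. This is clear while members of $B$ remain. It holds afterwards because those used have total size at least $Mr-2R$, while the members of $S$ used have total size at most $Mr$. All partial sums have $f\in[0,G]$.

*Case 1: $R<5W$.* Two partial sums have equal weight. The moves between them have total weight zero and $f\ge0$, hence nonpositive value. Undo them.

*Case 2: $R\ge5W$ and $B$ is positive.* By (1) and (3), $E_j$ varies by at most $22D$ over the partial sums. They therefore meet at most $23D$ cosets of $\mathbb Zg_j$. Cover $[-2R,2R]$ by nine half-open intervals of length $R/2$. Since $M/2>9\cdot23D$, two partial sums share a coset and an interval.

The moves between them sum to $\tau g_j$ for an integer $\tau$ with $|\tau|w_j<R/2$. As $-\tau\delta_j=f(\tau g_j)\ge0$, it follows that $\tau\le0$. Undo these moves and remove $|\tau|$ copies of type $j$. By (3), its level stays above $x_j^\circ$. The total weight and value are unchanged.

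*Case 3: $R\ge5W$ and $B$ is negative.* The moves in $B$ now close their types, so no copies are left to remove. The aim is a set of moves that sums to a multiple of $g_j$ and also contains the move closing $j$.

*Bounds.* Put $\nu=R/r$, and put $\theta_j=\delta_jr$ for each type $j$ in $B$. Keep only the $M/2$ members of $S$ with smallest $f$. Each such move $m$ has $f(m)\le2G/M$, so $w_jf(m)\le1/2$. By (1), $E_j(m)$ is a positive integer and is at most $1/2+2\theta_j$. Hence
$$\theta_j\ge1/4,\qquad \theta_j\le E_j(m)\le4\theta_j\quad(m\in S). \tag{4}$$

By (3), $\theta_j\nu\le5D$, so $\nu\le20D$. Thus $|B|\ge M/(2\nu)>1$, and $B$ consists of moves. Keep its $\lceil|B|/2\rceil$ members with smallest $f$. Each has $f(m)\le4G\nu/M$, so $w_jf(m)\le\nu/8<\theta_j\nu$. Therefore
$$-2\theta_j\nu\le E_j(m)<0\quad(m\in B). \tag{5}$$

*Choice of the pivot.* Call a set of moves *small* if it has at most $60D/\nu$ members of $B$ and at most $120D$ members of $S$. While deleting some small set shrinks the lattice generated by $S\cup B$, delete that set. Each deletion lowers the rank or passes to a sublattice of index at least two.

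Moves $m,m'$ with weights $a,a'$ have absolute determinant
$$|a'f(m)-af(m')|\le cG\le2c^2V.$$
This bounds the determinant of any rank-two lattice generated by moves. A rank-one lattice generated by moves has a generator of size between $1$ and $c$. So there are at most $\log_2(2c^2V)+\log_2c+2\le3H$ deletions.

Before the deletions, $|S|=600DH$ and $|B|\ge300DH/\nu$. Afterwards, removing any further small set preserves the lattice, and leaves at least one member of $B$ and at least $2\nu$ members of $S$. Fix a type $j$ that remains in $B$.

*Construction of the set.* Let $\Omega$ be the set of cosets of $\mathbb Zg_j$ with $|E_j|\le4\theta_j$. By (4), $\gamma_j\le4\theta_j$, so (2) gives
$$|\Omega|\le12\theta_j\le60D/\nu.$$

A *bundle* is either one member of $S$, or one member of $B$ together with at most $2\nu$ members of $S$ such that the sum has $-4\theta_j\le E_j<0$. Bundles are identified with their sums. By (4) and (5), any member of $B$ extends to a bundle: add members of $S$ until the next one would make $E_j$ non-negative.

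Choose a bundle $U_0$ containing the move of $j$, and let $Z\subseteq\Omega$ consist of its coset. While some bundle $U$ of unused moves has $(Z+U)\cap\Omega\not\subseteq Z$, add these cosets to $Z$ and mark the moves of $U$ as used. At most $|\Omega|$ bundles are used, counting $U_0$, so the used moves form a small set. Every coset in $Z$ is represented by a sum of distinct used bundles that includes $U_0$.

At termination, $Z$ contains zero. To see this, consider all bundles that can be formed from unused moves. They generate the same lattice as those moves, and this lattice contains $U_0$. They include bundles with both signs of $E_j$. If $U$ and $U'$ have opposite signs of $E_j$, then
$$\gamma_j\bigl(|E_j(U')|\,U+|E_j(U)|\,U'\bigr)\equiv0\pmod{g_j}.$$
So the negative of each such bundle is congruent to a non-negative integer combination of them. Consequently $U_0+U_1+\dots+U_q\equiv0$ for some such bundles $U_1,\dots,U_q$, with repetitions and overlaps allowed.

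Order these so that, whenever the running value of $E_j$ is nonzero, the next term has $E_j$ of the opposite sign. Every partial sum then lies in $\Omega$. By the termination condition and induction, every partial sum lies in $Z$, including the last.

*The exchange.* There is thus a set $F$ of distinct moves that contains the move of $j$ and has sum $\tau g_j$. As in Case 2, $\tau\le0$. The set $F$ comprises at most $12\theta_j$ bundles, each with $f\le8G\nu/M$. Therefore
$$|\tau|w_j=\frac{w_jf(\tau g_j)}{\delta_j}\le\frac{96Rw_jG}{M}\le\frac{192RD}{M}<\frac R2.$$
Undo $F$, which returns type $j$ to level $x_j^\circ$, and then remove $|\tau|$ of its copies. By (3), it stays open. The total is unchanged, and the solution is closer to $x^\circ$. □

**Theorem 2.** *Every BSKP instance has an optimal solution whose set of open types differs from that of $x^\circ$ in $O(WV\log^3(2cV))$ types.*

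**Proof.** Put $K=8MH^2$. Suppose that more than $K$ moves have one sign, and that no change of the opposite sign is truncated. There are at most $H$ scales, so a set $S_1$ of at least $8MH$ of these moves has a common scale $r_1$.

By Lemma 1, the weights of $x^*$ and $x^\circ$ differ by at most $W$. Consider the opposite moves, together with the change of $k$ if it has the opposite sign. Their total size is at least
$$\tfrac45(8MHr_1-W)\ge4MHr_1.$$
Group them by scale, with the change of $k$ in a group of its own. Some group $S_2$, of scale $r_2$, has total size at least $2Mr_1$.

If $r_2\ge r_1$, Lemma 3 is violated by $(S,B)=(S_1,S_2)$. If $r_2<r_1$, then $S_2$ has at least $M$ members, and Lemma 3 is violated by $(S_2,S_1)$. So the supposition is false.

Every type other than $k$ that is opened or closed gives a move. Truncated changes are negative, so at most $K$ such types are closed. If no change is truncated, at most $K$ are opened.

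Finally, suppose the change of type $j$ is truncated. Then $j$ is a long reward type, $\lambda=v_j/w_j$, and an extra piece of efficiency $\lambda$ was packed. By the tie rule, every opening piece of efficiency at least $\lambda$ was packed. A type that is closed in $x^\circ$ thus has positive loss at every positive level. Losses are multiples of $1/w_j$, so at most $w_jG\le2D$ types are opened.

In all cases, at most $2K+1$ decisions differ. □

The factor $WV$ cannot be avoided. For $\Delta\ge3$, take $\Delta^2$ unit types with $w=v=b=1$ and no set-ups. Add one type with $w=b=\Delta-1$, $v=s=\Delta$ and $u=0$, and let $c=\Delta^2+\Delta-1$. The Greedy solution packs exactly the unit types. With $x\ge1$ copies of the last type, the best value is $c-\Delta+x$. So every optimum has $x=\Delta-1$ and closes $(\Delta-1)^2+1=\Omega(WV)$ unit types.

**Corollary 1.** *If all $w_i,v_i,s_i,u_i$ are at most $\Delta$, then BSKP reduces in $\tilde O(n)$ time to an instance with $\tilde O(\Delta^6)$ types and the same bound on the coefficients. It can be solved in $\tilde O(n+\Delta^{14})$ expected time with the guarantee of Theorem 1, or deterministically in $\tilde O(n+\Delta^{20})$ time.*

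**Proof.** Partition the types into at most $(\Delta+1)^4$ classes with equal $(w,v,s,u)$. Order each class by nonincreasing bound, then by index. The Greedy solution opens a prefix of each class, say of length $y$.

In the solution of Theorem 2, shift the positive levels of each class, in order, onto a prefix. This respects the bounds and preserves the total. The new prefix has length within $K'=2K+1$ of $y$.

Hence the types after position $y+K'$ can be deleted. For the types up to position $y-K'$, pack the set-up and first copy permanently. Merge their other copies into one type without set-ups. At most $2K'+1$ types remain in each class. Every solution of the new instance extends to the original one, and an optimum is preserved. Apply Theorem 1, with $O(\log 2n)$ repetitions. □

## 5. Application to the 0-1 knapsack problem

The product $WV$ arises because a set-up acts through the determinant $v_is_i-w_iu_i$. This section stores the weight of a KP item in that determinant, and its value in the bound.

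**Theorem 3.** *Let $w,v$ be coprime positive integers with $wv\ge A$. The decision version of KP with $n$ items and weights at most $A$ reduces in $O((n+\log 2A)\log 2v)$ time to that of BSKP with $n+O(\log 2A)$ types, all having $w_i=w$, $v_i=v$, $s_i<2w$ and $u_i<v$.*

**Proof.** Let the items have weights $a_i$ and values $p_i$. Let the capacity be $C<\sum_ia_i$ and the target value be $T\ge1$. Add items of value zero whose weights are the powers of two up to $A$, giving $N$ items in all. A maximal packing of the original items leaves less than $A$ capacity unused. So if value $T$ is attainable, it is attainable with weight exactly $C$.

For each item, choose $u_i\in\{0,\dots,v-1\}$ such that $v$ divides $a_i+wu_i$. Set
$$s_i=(a_i+wu_i)/v,\qquad b_i=1+2Np_i.$$
Then $vs_i-wu_i=a_i$ and $s_i<2w$. Choose the target value $z\in[2NTv,\,2NTv+v)$ such that $c=(C+wz)/v$ is an integer, and use $c$ as the capacity. Below, $a(I)$ denotes $\sum_{i\in I}a_i$, and similarly for the other data.

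Suppose a feasible BSKP solution with open set $I$ has value at least $z$. Then
$$a(I)=v\cdot\text{weight}-w\cdot\text{value}\le vc-wz=C.$$
Its value is less than $2Nv+2Nv\,p(I)$, which forces $p(I)\ge T$.

Conversely, suppose $a(I)=C$ and $p(I)\ge T$. Then $v(c-s(I))=w(z-u(I))$. By coprimality, $X=(z-u(I))/v$ is an integer, and $s(I)+wX=c$. Moreover,
$$|I|\le2NT-N\le X\le2NT\le b(I).$$
So $X$ copies can be spread over the types in $I$ with each of them open. This solution has weight $c$ and value $z$. □

Taking $(w,v)=(1,A)$ shows that BSKP is NP-hard for $W=2$. Taking $(w,v)=(A,1)$ shows the same for $V=1$. In contrast with BKP, neither factor can be dropped from Theorem 1 unless P = NP.

Taking $w=\lceil\sqrt A\,\rceil$ and $v=w+1$ makes all coefficients $O(\sqrt A)$. A BSKP algorithm with time $(WV)^{1-\varepsilon}$ times a polynomial in the input length would therefore solve KP in time $A^{1-\varepsilon}$ times such a polynomial. No such KP algorithm appears to be known.

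Likewise, an $\tilde O(n+\Delta^\alpha)$ algorithm for BSKP would solve KP with polynomially bounded data in $\tilde O(n+A^{\alpha/2})$ time. Extending the current BKP exponent to set-ups would thus halve the current exponent for KP.

## 6. Conclusions

When the coefficients are small, large bounds and a large capacity affect the time needed for BSKP only through their logarithms. The product $WV$ controls both the running time and the number of Greedy set-up decisions that must be revised. The proximity bound is tight up to logarithmic factors for $W=\Theta(V)$. The evidence that the dependence on $WV$ in Theorem 1 is best possible is a reduction from KP, not an unconditional lower bound.

Two questions remain open. The exponent 14 in Corollary 1 is unlikely to be optimal, and Theorem 3 suggests twice the KP exponent as the target. It would also be useful to know whether the logarithms in Theorem 2 can be made independent of $c$.
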